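# SEQUENTIAL OCBA WITH A COMMON VARIANCE: EXACT ERROR EXPONENTS FOR THREE DESIGNS AND FOR EQUALLY SPACED MEANS, AND AN EXPONENTIAL LOSS IN THE NUMBER OF DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the probability of false selection (PFS) of OCBA-2, the fully sequential algorithm that balances the optimality conditions of optimal computing budget allocation (OCBA). We assume $k\ge3$ normal designs with distinct means, a common known variance $\lambda^2$ and a fixed initial sample size. We give an explicit formula that determines the exponential decay rate of the PFS within a factor $7/3$, for every such instance and every $k$. The formula is exact whenever the smallest gap between consecutive means is one of the two lowest gaps. This covers all instances with three designs, and equally spaced means for every $k$. With spacing $\delta$, the rate is
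$$\frac{(k-2)\,\delta^2}{4(k-1)\left[(1+\sqrt2)\,2^{(k-2)/2}-\sqrt2\right]\lambda^2}.$$
It is exponentially small in $k$, although the algorithm converges to an allocation whose static rate exceeds $\delta^2/(10\lambda^2)$. The loss is caused by a cascade of changes of the estimated best design.

## 1 INTRODUCTION

Simulation is often the only way to compare the designs of a complex system, and its replications are expensive. Ranking and selection (R&S) asks how a limited number of them should be divided among the designs so that the best one is found.

The OCBA approach answers with a set of optimality conditions. Chen et al. (2000) obtained such conditions from an approximation of the PFS. Glynn and Juneja (2004) found the static allocation that maximizes the exponential decay rate of the PFS, which we call the error exponent. The conditions involve the unknown means, so in practice they are enforced sequentially with sample means. The OCBA-2 algorithm (Gao et al. 2017; Li and Gao 2021) does this one replication at a time. The same balancing principle underlies the BOLD procedure of Chen and Ryzhov (2023).

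Li and Gao (2021, 2023) asked how fast the PFS of this algorithm decays. They showed that its allocation converges to the optimal static one, and they stated that its error exponent is the static exponent. The second statement does not follow from the first, because false selections occur on runs with atypical allocations.

Several results address this difficulty. Wu and Zhou (2018) proved subexponential decay for OCBA algorithms with estimated variances, and found exact exponents for simplified two-design algorithms. Goldberger (2026), extending Degenne (2023), showed that no algorithm attains the static exponent on all instances when $k\ge3$. Komiyama et al. (2022) and Wang et al. (2023) gave general large deviations bounds for adaptive sampling. The closest work is Li and Wan (2026). For known variances and $k\ge3$, they showed that converging to the optimal allocation forces a zero exponent if inferior means are tied, and is compatible with a positive exponent if the means are distinct. These results do not give the exponent of OCBA-2 at distinct means.

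For normal designs with distinct means and a common known variance, our contributions are the following.

- We find the exact error exponent of OCBA-2 on a full-dimensional set of instances for every $k\ge3$. The set contains all three-design instances and all equally spaced configurations.
- We determine the exponent on every remaining instance within a factor $7/3$, independently of $k$.
- We show that for equally spaced means the exponent is smaller than that of equal allocation by a factor of order $2^{k/2}/k$. The change-of-measure bound based on limiting allocations cannot detect this loss.

Section 2 describes the algorithm and the performance criteria. Section 3 states and proves the results. Section 4 evaluates the formula numerically, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Optimality Conditions

The outputs of design $i\in\{1,\dots,k\}$ are $\mathcal N(\theta_i,\lambda^2)$, and all outputs are independent. We assume $k\ge3$ and label the designs so that $\theta_1>\dots>\theta_k$. We use the following notation.

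| Symbol | Meaning |
|---|---|
| $n$ | total number of replications |
| $n_0\ge1$ | initial replications per design, independent of $n$ |
| $\delta_j$ | the consecutive gap $\theta_j-\theta_{j+1}$, with $\delta_{\min}=\min_j\delta_j$ |
| $N_{i,t}$, $m_{i,t}$ | count and sample mean of design $i$ after $t$ replications in total |

The optimal static proportions $\alpha_i^{**}$ of Glynn and Juneja (2004) satisfy
$$(\alpha_1^{**})^2=\sum_{i\ne1}(\alpha_i^{**})^2,\qquad \frac{(\theta_1-\theta_i)^2}{\lambda^2(1/\alpha_1^{**}+1/\alpha_i^{**})}=\beta^{**}\quad(i\ne1).\tag{1}$$
Static sampling with these proportions has error exponent $\beta^{**}/2$.

### 2.2 Algorithm Description

The design $b$ with the largest sample mean is the *leader*. Dropping the time index, put
$$h_l=\frac{N_lN_b}{N_l+N_b},\qquad z_l=\sqrt{h_l}\,(m_b-m_l)\qquad(l\ne b).$$
We call $z_l$ the *score* of design $l$.

**OCBA-2 algorithm**

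- Take $n_0$ replications of every design.
- **While** fewer than $n$ replications have been used:
  - **If** $N_b^2<\sum_{l\ne b}N_l^2$, sample $b$ (a *leader step*).
  - **Else**, sample a design $l\ne b$ with the smallest score (a *challenger step*).
- Select the leader.

Ties are broken arbitrarily. The challenger step is printed with an arg max in Li and Gao (2021). We use the arg min of the journal version (Li and Gao 2023).

At a challenger step the leader has the largest count. Induction on $t$ therefore gives
$$N_{i,t}\le1+\Big(\sum_{l\ne i}N_{l,t}^2\Big)^{1/2}\quad\text{for all } i.\tag{2}$$

### 2.3 Performance Criteria

Let $\bar b_n$ be the selected design. Then $\mathrm{PFS}_n=\mathbb P(\bar b_n\ne1)$, and the expected opportunity cost is $\mathrm{EOC}_n=\mathbb E[\theta_1-\theta_{\bar b_n}]$. Since $\delta_1\mathrm{PFS}_n\le\mathrm{EOC}_n\le(\theta_1-\theta_k)\mathrm{PFS}_n$, all exponents below apply to both criteria.

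## 3 MAIN RESULTS

**Definition 1** The exponents $R_-$ and $R_+$ are the lower and upper limits of $-n^{-1}\log\mathrm{PFS}_n$ as $n\to\infty$.

**Definition 2** For $i\ge3$, let
$$A_i=2+\sum_{s=1}^{i-3}2^{s/2}=(1+\sqrt2)\,2^{(i-2)/2}-\sqrt2,\qquad B_i=\frac{4(i-1)}{i-2}A_i .$$
With $\kappa_j=\min\{j+2,k\}$, let
$$J=\min_{1\le j\le k-1}\frac{\delta_j^2}{\lambda^2B_{\kappa_j}} .$$

**Theorem 1** For OCBA-2 with $k\ge3$ normal designs, distinct means, a common known variance and fixed $n_0$, the following statements hold.

- (i) $\frac37J\le R_-\le R_+\le J$.
- (ii) $R_-\ge\delta_{\min}^2/(\lambda^2B_k)$. If $\delta_{\min}$ equals $\delta_{k-2}$ or $\delta_{k-1}$, then
$$\lim_{n\to\infty}-\frac1n\log\mathrm{PFS}_n=J=\frac{\delta_{\min}^2}{\lambda^2B_k}.$$
- (iii) Suppose $\delta_j=\delta_{\min}$, and put $\rho=\delta_j/\min_{l\ne j}\delta_l$. For a constant $C_k$ depending only on $k$,
$$\frac{1}{1+C_k\rho^2}\cdot\frac{\delta_j^2}{\lambda^2B_{\kappa_j}}\le R_-\le R_+\le\frac{\delta_j^2}{\lambda^2B_{\kappa_j}} .$$

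By (ii), the exponent for three designs is always $\min\{\delta_1,\delta_2\}^2/(16\lambda^2)$. For every $k$, equal spacing is least favorable among instances with a given $\delta_{\min}$. Part (iii) shows that each coefficient in $J$ is sharp.

The mechanism is as follows. Several designs receive very low initial outputs and are ignored while two neighboring designs are compared. The ignored designs then return one at a time, in increasing order of their means. Each becomes the leader and is sampled until its count is $\sqrt2$ times that of its predecessor. Given the initial phase, this cascade has no further exponential cost, and it consumes a geometrically growing part of the budget.

**Remark 1** Convergence to (1) gives the bound $R_+\le\inf_\mu\sum_iw_i(\mu_i-\theta_i)^2/(2\lambda^2)$. Here $\mu$ ranges over instances whose best design is some $b\ne1$, and $w$ is the optimal static allocation for $\mu$ (Li and Wan 2026, Lemma 1). This bound is never below $\delta_{\min}^2/(32k\lambda^2)$.

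To see this, let $V=\sum_iw_i(\mu_i-\theta_i)^2$, and let $z$ be the common score computed from $(w,\mu)$. The Cauchy–Schwarz inequality for the pair $(b,1)$ gives $z\le\sqrt V$. Some $i\ne b$ has $h_i\ge w_i/2\ge1/(4k)$, and for this design $\sqrt{h_i}\,|\theta_b-\theta_i|\le z+\sqrt V\le2\sqrt V$.

In the proofs we rescale so that $\lambda=1$. We will use
$$\sqrt2\le A_i\,2^{-(i-2)/2}\le1+\sqrt2 .\tag{3}$$

### 3.1 The Cascade

Wu and Zhou (2018) freeze designs by making their sample variances small. We use low sample means for the same purpose, and then release the designs in a chosen order.

**Proposition 1** $R_+\le J$.

*Proof.* Let $j$ attain the minimum in $J$, and put $r=\kappa_j-2$. Define an ordered list of $r$ *frozen* designs:
$$(j-1,\dots,1,k)\ \text{ if } j\le k-2,\qquad(k-2,\dots,1)\ \text{ if } j=k-1 .$$
The other designs are *active*. With $\eta=r\delta_j/(2(r+1))$, set $\mu_j=\theta_j-\eta$ and $\mu_{j+1}=\theta_{j+1}+\eta$, so that $\mu_j-\mu_{j+1}=\delta_j/(r+1)$. If design $k$ is frozen, set $\mu_k=\theta_1+1$. Set $\mu_l=\theta_l$ in all other cases.

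*Step 1: the active designs.* Run the algorithm with means $\mu$, excluding frozen designs as leaders and challengers but keeping their counts $n_0$ in the balance test. The following is the usual allocation convergence result, proved here for this modified run. All statements hold almost surely.

By (2), at least two designs are sampled infinitely often. The sample means have distinct limits, so the leader is eventually fixed. The balance test forces it to be sampled infinitely often. Every other infinitely sampled design then has a score tending to infinity, while a finitely sampled design would have a bounded score. Hence all active designs are sampled infinitely often, and the eventual leader is $j$.

By the intermediate value theorem, there are $c>0$ and $q_l>0$, for active $l\ne j$, with $\sum q_l^2=1$ and $(\mu_j-\mu_l)^2q_l/(1+q_l)=c$. At a challenger step, some $l$ has $N_l/N_j\le q_l$. The smallest value of $z_l^2/N_j$ is then at most $c+o(1)$, so the sampled design $i$ has $N_i/N_j\le q_i+o(1)$. Thus $\limsup N_l/N_j\le q_l$ for every $l$, and (2) forces $N_l/N_j\to q_l$.

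Consequently $N_{l,t}/t\to w_l>0$ for active $l$, and all active challengers satisfy $z_l^2/t\to\beta$ for one $\beta>0$. With $v=w_j+w_{j+1}$,
$$v\le\min\{1,2w_j\},\qquad\beta\le\frac{v\,\delta_j^2}{4(r+1)^2}.\tag{4}$$

*Step 2: the first release.* Fix $u>0$ and put $\zeta=\sqrt{\beta un}$. Define a law $\mathbb Q_n$ as follows. The first $n_0$ outputs of the $s$th frozen design have mean $-\zeta/\sqrt{n_0}-sn^{1/4}$. All other outputs have the means $\mu_l$.

Use the same noise variables for all $n$, and let the algorithm run indefinitely. The asymptotic statements below hold almost surely as $n\to\infty$.

Let $\sigma_{s-1}$ be the first time after initialization at which the $s$th frozen design is chosen. Until a frozen design is chosen, the run agrees with Step 1. Frozen scores are of order $\sqrt n$, and they equal $(1+o(1))\zeta$ once the leader's count diverges. They increase along the list. Active scores are $(1+o(1))\sqrt{\beta t}$, and challenger steps have positive limiting frequency. Hence $\sigma_0\sim un$.

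*Step 3: later releases.* At time $\sigma_{s-1}$, let $l$ be the $s$th frozen design. Let $b$ be its predecessor in the list, with $b=j$ if $s=1$. Assume inductively that:

- $b$ leads, with $N_b\sim2^{(s-1)/2}w_jun$;
- every active or previously released design has a count of order $n$, so its sample mean is within $o(1)$ of its $\mu$-value.

Since $l$ is chosen, all scores are at least $(1-o(1))\zeta$. We claim that only $b$ and $l$ are sampled until the first challenger step at which $l$ leads.

As long as only these two are sampled, one of them leads. If $l$ leads before that challenger step, it is sampled. Suppose that $b$ leads. At count $N_l$,
$$m_l=\mu_l-\frac{\zeta\sqrt{n_0}+O(n^{1/4})}{N_l}+\epsilon(N_l),$$
where the noise average $\epsilon$ is bounded and tends to zero. Since $\mu_l>\mu_b$, this forces $N_l=O(\sqrt n)$. Leader steps can therefore add only $O(1)$ replications to $b$, and all scores other than $z_l$ remain at least $(1-o(1))\zeta$. After the first new replication of $l$,
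$$z_l\le\sqrt{N_l}\,(m_b-m_l)\le\zeta\sqrt{n_0/(n_0+1)}+O(n^{1/4}).$$
So every challenger step samples $l$, which proves the claim.

By (2) and the balance test, $N_l\sim\sqrt2N_b$ at the end of this stage.

Suppose $s<r$, so that $l=j-s$. The scores of the active or released challengers have grown by a factor bounded away from one, because the new leader has a larger mean and a larger count. For the former leader, the choice of $j$ and (3) give
$$\delta_l^2\ge\delta_j^2\frac{A_{l+2}}{A_{\kappa_j}}\ge\delta_j^2\,\frac{2^{-(s-1)/2}}{1+\sqrt2}.$$
Its squared score is thus at least $(1-o(1))\delta_j^2w_jun/(2+2\sqrt2)$. By (4), $\zeta^2\le\delta_j^2w_jun/8$. Hence the next frozen design is chosen at once, and the induction continues. We obtain
$$\sigma_{r-1}\sim u\Lambda n,\qquad\Lambda=1+w_j\sum_{s=1}^{r-1}2^{s/2}\ge\frac{vA_{r+2}}2 .\tag{5}$$

*Step 4: change of measure.* Fix a small $\varepsilon>0$.

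If $j=k-1$, take $u=(1+\varepsilon)/\Lambda$. Then design 1 is still frozen at time $n$. If $j\le k-2$, take $u=(1-\varepsilon)/\Lambda$. Then time $n$ falls in the last stage, and design $k$ leads with $N_k\sim\varepsilon n$. In both cases $\mathbb Q_n(\bar b_n\ne1)\to1$.

Let $\mathrm{KL}_n$ be the relative entropy of the first $n$ replications under $\mathbb Q_n$ with respect to the true law. The chain rule, bounded convergence, (4) and (5) give
$$\limsup_n\frac{\mathrm{KL}_n}n\le\frac u2(r\beta+v\eta^2)+O(\varepsilon)\le\frac{uv\,r\,\delta_j^2}{8(r+1)}+O(\varepsilon)\le\frac{\delta_j^2}{B_{r+2}}+O(\varepsilon).$$
The data processing inequality, used as in Kaufmann et al. (2016), gives
$$\mathbb Q_n(\bar b_n\ne1)\log(1/\mathrm{PFS}_n)\le\mathrm{KL}_n+\log2 .$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2 A Pathwise Inequality

This subsection is deterministic. It bounds the length of any run that ends in a false selection by a sum of squared noise increments.

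Fix a run of length $n$, with final counts $N_i$. If design $i$ is sampled after initialization, let $\tau_i$ be the last time at which it is chosen, and put $\nu_i=N_{i,\tau_i}=N_i-1$.

The *recorded counts* of design $l$ are $N_l$ and the numbers $N_{l,\tau_i}$. There are at most $k+1$ of them. Interpolate the partial sums of the outputs of design $l$ linearly through $0$ and its recorded counts, and let $f_l$ be the slope. At a recorded count $c$, the sample mean is $c^{-1}\int_0^cf_l$. The *energy* of the run relative to $\mu\in\mathbb R^k$ is
$$E(\mu)=\sum_lE_l,\qquad E_l=\int_0^{N_l}(f_l-\mu_l)^2 .$$

Lemmas 1–3 concern a vector with $\mu_1=\mu_2>\mu_3>\dots>\mu_k$. We write $E=E(\mu)$ and $\gamma_i=\mu_{i-1}-\mu_i$. Lemma 4 reduces a false selection to this setting.

We first divide the energy among the gaps. Put $f_l^-=\min\{f_l,\mu_l\}$ and $U_l=\int_0^{N_l}(f_l-\mu_l)_+^2$. For $x\le\mu_l$, define
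$$c_l(x)=\max\Big\{c\in[0,N_l]:\int_0^cf_l^-\le cx\Big\},\qquad D_l(x)=\int_0^{c_l(x)}(f_l^--x)^2 .$$
Then $E_l=U_l+D_l(\mu_l)$.

**Lemma 1** The function $D_l$ is nondecreasing. Let $c$ be a recorded count of design $l$ with sample mean $m$. Then $E_l\ge c(m-\mu_l)^2$ and $U_l\ge c(m-\mu_l)_+^2$. If $m\le x\le x'\le\mu_l$, then
$$D_l(x)\ge c(x-m)^2,\qquad D_l(x')-D_l(x)\ge c(x'-x)^2 .$$

*Proof.* For $x\le x'$ we have $c_l(x)\le c_l(x')$. Expand $(f_l^--x')^2$ around $x$ on $[0,c_l(x)]$. The cross term is nonnegative, so $D_l(x')\ge D_l(x)+c_l(x)(x'-x)^2$. If $m\le x$, then $c_l(x)\ge c$. The other bounds follow from the Cauchy–Schwarz inequality on $[0,c]$. ∎

For $i\ge3$ and $x\in[\mu_i,\mu_{i-1}]$, let
$$F_i(x)=\sum_{l<i}D_l(x)+D_i(\mu_i)+\sum_{l>i}E_l .$$
Set $G_3=E$ and $G_{i+1}=F_i(\mu_i)$. Then
$$G_i=F_i(\mu_{i-1})+U_i+(U_1+U_2)\mathbf 1\{i=3\}.\tag{6}$$
In particular, $G_i$ is nonincreasing in $i$.

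**Lemma 2** Let $i\ge3$ be sampled after initialization.

(a) Suppose $\tau_i$ is a leader step, and put $y_i=\min\{\nu_i,\sum_{l<i}N_{l,\tau_i}\}$. Then
$$\sqrt{y_i}\,\gamma_i\le\sqrt{U_i}+\sqrt{G_i-G_{i+1}-U_i}\le\sqrt{2(G_i-G_{i+1})}.$$

(b) Suppose $\tau_i$ is a challenger step with leader $b<i$. Then $\nu_i\gamma_i^2\le4E$, and one of the following holds, where $U_{k+1}=0$.

- (R) There are $d\ge0$ and $F\ge G_{i+1}$ with $U_i+d^2+F\le G_i$ and
$$\sqrt{\nu_i}\,\gamma_i\le\sqrt{U_i}+d+\sqrt{2(F-U_{i+1})/(i-2)} .$$
- (I) $i\ge4$ and $\nu_i(\gamma_{i-1}+\gamma_i)^2\le4E$.

*Proof.* Write $M_l$ and $m_l$ for the counts and sample means at time $\tau_i$.

(a) Let $x$ be the point of $[\mu_i,\mu_{i-1}]$ nearest to $m_i$. Then $y_i(x-\mu_i)^2\le U_i$. If $x<\mu_{i-1}$, all sample means are at most $x$. Lemma 1 and (6) therefore give
$$y_i(\mu_{i-1}-x)^2\le F_i(\mu_{i-1})-F_i(x)\le G_i-U_i-G_{i+1}.$$
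Add the square roots of the two bounds.

(b) At a challenger step, $M_l/2\le h_l\le\min\{M_l,M_b/2\}$ and $z_i\le z_l$ for all $l\ne b$. For any $x\le m_b$, it follows that
$$\sqrt{h_i}\,(x-m_i)\le(\sqrt{h_l}-\sqrt{h_i})(m_b-x)+\sqrt{h_l}\,(x-m_l).$$
Hence
$$\sqrt{\nu_i}\,(x-m_i)\le\sqrt{M_b}\,|m_b-x|+\sqrt{2M_l}\,(x-m_l)_+ .\tag{7}$$
If $x\le m_b$ and $M_l\le\nu_i$, the first term on the right can be dropped. Inequality (7) also holds for $x>m_b$: apply it at $m_b$ and add $\sqrt{\nu_i}(x-m_b)$.

Take $x=\mu_b$ and $l\in\{1,2\}\setminus\{b\}$ in (7). This gives
$$\sqrt{\nu_i}\,(\mu_b-\mu_i)\le\sqrt{E_i}+\sqrt{E_b}+\sqrt{2E_l}\le2\sqrt E,\tag{8}$$
which proves the first assertion.

Let $S=\{l<i:l\ne b\}$, a set of $i-2$ designs. Consider three situations.

1. If $m_b\le\mu_{i-1}$, take $x=\max\{m_b,\mu_i\}$ and $d=\sqrt{M_b}(\mu_{i-1}-x)$.
2. If $m_b>\mu_{i-1}$ and $M_l\le\nu_i$ for all $l\in S$, take $x=\mu_{i-1}$ and $d=0$.
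3. If $m_b>\mu_{i-1}$ and $i=3$, take $x=\mu_2$ and $d=\sqrt{M_b}(m_b-\mu_2)\le\sqrt{U_b}$.

In each situation put $F=F_i(x)$. Lemma 1 and (6) give $U_i+d^2+F\le G_i$. Moreover,
$$\sqrt{\nu_i}\,\gamma_i\le\sqrt{U_i}+d+\sqrt{2D_l(x)}\qquad(l\in S).$$
When $m_b<\mu_i$, this holds because $d\ge\sqrt{\nu_i}\gamma_i$. Otherwise it follows from (7) and Lemma 1. Since $\sum_{l\in S}D_l(x)\le F-U_{i+1}$, we obtain (R).

It remains to treat $i\ge4$ with $m_b>\mu_{i-1}$ and $M_l>\nu_i$ for some $l\in S$. If $b\le i-2$, then (8) gives (I). If $b=i-1$, then $l\le i-2$ and $h_l\ge h_i\ge\nu_i/2$. By Cauchy–Schwarz,
$$\sqrt{E_b+E_l}\ge\sqrt{h_l}\,(\mu_l-\mu_b)+z_l\ge\sqrt{\nu_i/2}\,(\mu_l-\mu_b+m_b-m_i)\ge\sqrt{\nu_i/2}\,(\mu_l-m_i).$$
Thus $\sqrt{\nu_i}(\mu_l-\mu_i)\le\sqrt{E_i}+\sqrt{2(E_b+E_l)}\le\sqrt{3E}$, which gives (I). ∎

Now fix $\kappa\in\{3,\dots,k\}$. Parts (i) and (ii) of Theorem 1 need only $\kappa=k$. Define
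$$K_\kappa=\frac{2(\kappa-1)}{\kappa-2},\qquad K_i=\frac{2\sqrt2\,i}{i-1}\quad(3\le i<\kappa),$$
except that $K_3=16/3$ when $\kappa\ge5$. For $3\le i\le\kappa$, put
$$a_i=2^{(\kappa-i)/2}/A_\kappa,\qquad g_i=\sqrt{K_i/a_i}.$$
These constants satisfy $K_{i+1}\le K_i\le\sqrt2K_{i+1}$. Together with (3), this gives
$$2^{-1/4}g_{i+1}\le g_i\le g_{i+1},\qquad g_3^2\ge8,\qquad2g_\kappa^2=B_\kappa .\tag{9}$$
Also $g_{\kappa-1}=g_\kappa$ when $\kappa\ge4$.

**Lemma 3** Suppose $\gamma_i\ge g_i$ for $3\le i\le\kappa$, and let $\omega=n_0+\sum_{l>\kappa}N_l$. Then
$$n\le E+2\min\{N_1,N_2\}+O(\omega),$$
where the implied constant depends only on $k$.

*Proof.* Let $p_i=(\sum_{l=i}^\kappa N_l^2)^{1/2}$, with $p_{\kappa+1}=0$. Let $H_i=\frac35E+\frac25G_i$, so that $G_i\le H_i\le E$. We prove by downward induction that
$$p_i\le a_iH_i+O(\omega),\qquad i=\kappa,\dots,3.\tag{10}$$

We will use the following fact. If $M\ge\max\{|u|^4,|v|^4\}$ and $(u\cdot v)^4\le(M-|u|^4)(M-|v|^4)$, then
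$$(u\cdot x)^4+(v\cdot x)^4\le M|x|^4\quad\text{for all }x.\tag{11}$$
Indeed, the Gram matrix of $u\otimes u$ and $v\otimes v$ has eigenvalues at most $M$.

*Case 1: design $i$ is not sampled after initialization, or $\nu_i\le p_{i+1}+\omega$.* Then $p_i\le\sqrt2\,p_{i+1}+O(\omega)$, which gives (10).

In the other cases, $\nu_i>p_{i+1}+\omega$. If $\tau_i$ is a challenger step, its leader has a count of at least $\nu_i$. Its index is therefore below $i$, and Lemma 2(b) applies.

*Case 2: $\tau_i$ is a leader step.* The balance test gives $\nu_i\le(p_{i+1}^2+y_i^2)^{1/2}+\omega$. Therefore
$$p_i\le(2p_{i+1}^2+y_i^2)^{1/2}+O(\omega).$$
With $e=G_i-G_{i+1}$, Lemma 2(a) gives $y_i\le2a_ie/K_i$. For $i=\kappa$, this is at most $a_iH_i$. For $i<\kappa$, we have $y_i^2\le a_i^2e^2/2$. Since $H_{i+1}\ge\frac35e$,
$$H_i^2-H_{i+1}^2=\tfrac45eH_{i+1}+\tfrac4{25}e^2\ge\tfrac{16}{25}e^2\ge\tfrac12e^2 .$$
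As $a_i^2=2a_{i+1}^2$, inequality (10) follows.

*Case 3: alternative (I) holds.* If $i=\kappa$, then $\nu_ig_\kappa^2\le E$, so $\nu_i\le a_iE/2\le a_iH_i$. If $i<\kappa$, then (9) and $K_i\ge2\sqrt2$ give
$$p_i\le\sqrt2\,\nu_i+1\le\frac{2a_iE}{(1+2^{-1/4})^2}+1\le\tfrac35a_iE+1\le a_iH_i+1 .$$

*Case 4: alternative (R) holds.* Put $e=U_i+d^2$ and $r=i-2$. Then $e+F\le G_i$, $H_{i+1}\le H_i-\frac25e$, and
$$\nu_i\le\frac{2a_i}{K_i}\big(\sqrt e+\sqrt{F/r}\big)^2 .\tag{12}$$

If $i=\kappa$, then $K_i=2(1+1/r)$. Cauchy–Schwarz gives $\nu_i\le a_i(e+F)\le a_iH_i$.

Suppose $i<\kappa$ and $\kappa\ge5$. Put $M_r=((r+1)^2+1)/r^2$ and $\xi=e/H_i\in[0,1]$. Apply (11) with $M=1$, $u=M_r^{-1/4}(1,r^{-1/2})$ and $v=2^{-1/4}(0,1)$ to obtain
$$\big(\sqrt\xi+\sqrt{(1-\xi)/r}\big)^4\le M_r\big(1-\tfrac12(1-\xi)^2\big).$$
The ratio $4M_r/K_i^2$ is $45/64$ for $i=3$. For $i\ge4$, it equals $q(q+1)/(2(q-1)^2)$ with $q=(i-1)^2\ge9$, and is again at most $45/64<3/4$. Hence (12) yields
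$$\frac{\nu_i^2+a_{i+1}^2H_{i+1}^2}{a_i^2H_i^2}\le\frac34\Big(1-\frac{(1-\xi)^2}2\Big)+\frac12\Big(1-\frac{2\xi}5\Big)^2=0.875+0.35\xi-0.295\xi^2<1 .$$
This proves (10).

The last possibility is $i=3$ and $\kappa=4$. Write $g=g_3=g_4$ and $F'=F-U_4$. Then $e+F'+U_4\le E$ and $G_4-U_4\le F'$. Alternative (R) gives
$$\nu_3g^2\le(\sqrt{2e}+\sqrt{2F'})^2\le4E .$$
For design 4, each of the four cases above, with the bounds of Lemma 2, gives
$$N_4g^2\le\max\big\{E,\ (\sqrt{U_4}+\sqrt{2F'})^2\big\}+O(\omega).$$
If the maximum is $E$, then $p_3g^2\le\sqrt{17}\,E+O(\omega)$. Otherwise, apply (11) with $M=18$, $u=(\sqrt2,\sqrt2,0)$, $v=(0,\sqrt2,1)$ and $x=(\sqrt e,\sqrt{F'},\sqrt{U_4})$. This gives $p_3g^2\le\sqrt{18}\,E+O(\omega)$. Since $a_3g^2=K_3=\sqrt{18}$ and $H_3=E$, the induction is complete.

*From norms to the total count.* By (10), $p_i^2\le2^{\kappa-i}X^2$ for $3\le i\le\kappa$, where $X=E/A_\kappa+O(\omega)$. Put $v_\kappa=1$ and $v_l=2^{(\kappa-l-1)/2}$ for $3\le l<\kappa$. Then $\sum_{l=i}^\kappa v_l^2=2^{\kappa-i}$, and $1/v_l$ is nondecreasing.

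Summation by parts gives $\sum_{l=3}^\kappa N_l^2/v_l\le X^2\sum_{l=3}^\kappa v_l$. By Cauchy–Schwarz, $\sum_{l=3}^\kappa N_l\le X\sum_{l=3}^\kappa v_l$. Also, (2) gives $N_1+N_2\le2\min\{N_1,N_2\}+p_3+O(\omega)$. The lemma follows because $2^{(\kappa-3)/2}+\sum_{l=3}^\kappa v_l=A_\kappa$. ∎

**Lemma 4** Suppose $\delta_l\ge g_{\min\{l+2,\kappa\}}$ for all $l$, and the run ends in a false selection. Then there is a vector $\mu$ such that, after relabeling the designs:

- $\mu_1=\mu_2>\mu_3>\dots>\mu_k$;
- $\gamma_3\ge g_3$, and $\gamma_i\ge\min\{\delta_{i-2},\delta_{i-1}\}$ for $i\ge4$;
- $E(\mu)+2\min\{N_1,N_2\}\le E(\theta)$.

In particular, Lemma 3 applies and gives $n\le E(\theta)+O(\omega)$.

*Proof.* Let $m_l$ be the final sample means, $p\ne1$ the final leader, and $g=g_3$. Note that $\delta_1,\delta_2\ge g$ and $g^2\ge8$. Moving coordinate $l$ from $\theta_l$ to $x$ lowers the energy by
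$$N_l(x-\theta_l)(2m_l-x-\theta_l).$$

If $p=2$, move coordinates 1 and 2 to the point $x$ of $[\theta_2,\theta_1]$ nearest to $m_2$. The energy falls by at least $N_1(\theta_1-x)^2+N_2(x-\theta_2)^2\ge4\min\{N_1,N_2\}$.

If $p\ge3$ and $m_1\le\theta_2+g/3$, move coordinate 1 to $\theta_2$. The energy falls by at least $N_1\delta_1(\delta_1-2g/3)\ge2N_1$.

If $p\ge3$ and $m_1>\theta_2+g/3$, move coordinates 1 and $p$ to the point $x$ of $[\theta_2+g,\theta_1]$ nearest to $m_p$. The first move does not increase the energy, since $x=\theta_1$ or $m_1\le x$. We have $m_p\ge x-2g/3$ and $x-\theta_p\ge2g$, so the second move lowers the energy by at least $\frac43g^2N_p\ge2N_p$. Give design $p$ the label 2, and keep the other designs in order.

The bounds on $\gamma_i$ hold in all three cases by construction. ∎

### 3.3 Proof of Theorem 1

For any deterministic choice of recorded counts, $E(\theta)$ is a sum of squares of at most $k(k+1)$ independent standard normal variables. There are at most $n^{k(k+1)}$ such choices. A union bound and Chernoff's inequality give
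$$\mathbb P(E(\theta)\ge x)\le n^{3k(k+1)/2}\exp\{-(1-1/n)x/2\}.\tag{13}$$
Dividing all outputs and means by $s>0$ preserves the sampling rule and divides energies by $s^2$.

*Parts (i) and (ii).* Take $\kappa=k$ and $s=\min_l\delta_l/g_{\kappa_l}$. Then $\omega=n_0$. By Lemma 4 for the rescaled run, a false selection implies $E(\theta)\ge s^2(n-O(n_0))$. By (13),
$$R_-\ge\min_l\frac{\delta_l^2}{2g_{\kappa_l}^2}.\tag{14}$$
By (9), the right side is at least $\delta_{\min}^2/B_k$. If $\delta_{\min}$ equals $\delta_{k-2}$ or $\delta_{k-1}$, then $J\le\delta_{\min}^2/B_k$. Proposition 1 now completes (ii).

Next, (3) gives $1/a_i\le A_i+\sqrt2$, so
$$\frac{2g_i^2}{B_i}\le\frac{K_i(i-2)}{2(i-1)}\Big(1+\frac{\sqrt2}{A_i}\Big).$$
For $i=3$, this is at most $\frac43(1+1/\sqrt2)<\frac73$. For $i\ge4$, each of the two factors is at most $\sqrt2$. With (14) and Proposition 1, this proves (i).

*Part (iii).* The upper bound follows from Proposition 1. For the lower bound, take $\kappa=\kappa_j$ and rescale by $s=\delta_j/g_\kappa$. Every gap other than $\delta_j$ is then at least $\Delta=g_\kappa/\rho\ge g_\kappa$.

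On a false selection, Lemma 4 gives $\gamma_i\ge\Delta$ for $i>\kappa$. For these $i$, the balance test and Lemma 2 imply
$$N_i\le n_0+\sum_{l>i}N_l+4E(\mu)/\Delta^2 .$$
This includes a last challenger step with a leader $b>i$, for which $\nu_i\le N_b$. Downward induction gives $\omega=O(n_0+\rho^2E(\mu))$, with a constant depending only on $k$.

In the original scale, Lemma 4 thus yields $n\le(1+C_k\rho^2)E(\theta)/s^2+O(n_0)$. Apply (13) and use $s^2/2=\delta_j^2/B_{\kappa_j}$. ∎

## 4 NUMERICAL ILLUSTRATION

Consider means with equal spacing $\delta$. Equal allocation has exponent $\delta^2/(4k\lambda^2)$.

The optimal static exponent lies between $\delta^2/(9.5\lambda^2)$ and $\delta^2/(8\lambda^2)$. The upper bound is the two-design value. For the lower bound, use weights proportional to 1 for design 1 and to $1/(2(i-1)^2-1)$ for design $i\ge2$. These weights equalize the pairwise exponents and sum to at most $19/8$.

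Table 1 lists the constant $c$ for which each exponent equals $\delta^2/(c\lambda^2)$. To first order, the budget needed for a vanishing target PFS is proportional to $c$. The entries are evaluations of the formulas, not simulation estimates.

**Table 1:** Budget constants for equally spaced means.

| $k$ | Optimal static | Equal allocation | OCBA-2 |
|---|---|---|---|
| 3 | at most 9.5 | 12 | 16 |
| 5 | at most 9.5 | 20 | 28.9 |
| 10 | at most 9.5 | 40 | 167.5 |
| 20 | at most 9.5 | 80 | 5,213 |
| 30 | at most 9.5 | 120 | 163,863 |

Since $B_k\ge16$, the PFS and EOC rates in Theorem 2 of Li and Gao (2021) fail on this configuration for every $k\ge3$. Their allocation convergence result is not affected.

## 5 CONCLUSIONS

For normal designs with distinct means and a common known variance, we determined the error exponent of OCBA-2 within a factor $7/3$. We found it exactly when the smallest gap is one of the two lowest gaps. The exponent depends on the gaps between inferior designs, with the squared gap at rank $j$ discounted by a factor of order $2^{-j/2}$. The discount comes from restoring the first condition in (1) after each change of leader.

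The exact exponent on the remaining instances is open. It is strictly below $J$ when the minimum in $J$ is attained at some $j\le k-3$, because (5) is then strict. Unequal variances are not covered. Finally, all limits are taken with $k$ fixed, so the results do not say at what budget the cascade becomes the main source of error.
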